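# Length-uniform mean square stability conditions for periodic platoons with spatially correlated lossy channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time LTI predecessor-following platoons with time-headway spacing, whose links suffer Bernoulli losses that are independent in time and correlated in space. We first show that, at any fixed length, the mean square stability test of Gordon, Vargas and Peters does not depend on the correlation. We then seek a bound on the error energy that is uniform in the length. For this, the platoon is formed by repeating a heterogeneous group that passes their test, and the loss covariance is only required to be stationary from group to group. The bound holds if a frequency-domain inequality is met and an explicit operator has spectral radius below one. Both conditions are also necessary under a rank assumption, which is automatic for scalar channel inputs. Under that assumption and the inequality, a spectral radius above one makes the peak mean square error grow exponentially along a subsequence of the vehicles. An example shows that correlation alone can cause this transition.

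**Keywords:** mean square stability; string stability; vehicle platoons; correlated packet loss.

## 1. Introduction

In a platoon, each vehicle regulates its distance to the vehicle ahead, often with data received over a wireless link. The tracking errors should settle as time passes, and they should not build up as vehicles are added. When packets are dropped at random, the first requirement is expressed by mean square stability (MSS), and the second is a stochastic form of string stability. Nearby links share obstacles and interference, so their losses need not be independent.

Gordon, Vargas and Peters [1] treat heterogeneous platoons with spatially correlated losses and a broad class of compensation strategies. Their main theorem tests MSS through zeros at $z=1$ and the spectral radius of a matrix whose size grows with the platoon. They reduce the test to individual vehicles when the links are independent. Their result gives no bound uniform in the length, and they leave string stability conditions as future work.

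Several works address long strings under random communication. The papers [2,3] analyze the mean and covariance dynamics under delays caused by packet drops. Sufficient conditions for string stability in expectation are derived in [4] for homogeneous platoons with packet loss, and in [5] for random delays. Necessary and sufficient conditions are obtained in [6] for homogeneous platoons with independent *additive* noises, where the noise level does not affect stability. For a system of fixed size with correlated multiplicative noise, Bamieh and Filo [7] characterize MSS by the spectral radius of a loop gain operator. We know of no exact length-uniform condition that accounts for spatially correlated losses.

The contributions of this paper, all for losses independent in time, are the following.

- For every heterogeneous platoon of fixed length and every spatial correlation, the spectral condition of [1] reduces to one condition per vehicle (Theorem 1).
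- We characterize MSS uniformly in the length when a heterogeneous group that passes the test of [1] is repeated (Theorem 2). The covariance must be stationary between groups, but need not decay with distance. Necessity uses a rank assumption.
- In that setting, the same conditions give uniform bounds for changes of cruise speed. Under the rank assumption, errors grow exponentially along a subsequence when the spectral threshold is exceeded (Theorem 3).
- For identical vehicles with scalar channel inputs that meet the frequency-domain condition, increasing the correlation never helps. A single shared channel is the worst case for stability among all joint loss laws, stationary or not (Corollary 2).

Our operator combines the loop gain operator of [7] with the spatial transform used for spatially invariant systems [8]. The main difficulty is that tracking forces the mean transfer function to equal one at $z=1$. The transformed mean dynamics therefore have no uniform stability margin.

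Section 2 describes the setup and Section 3 its state-space representation. Section 4 contains the stability conditions, Section 5 an example, and Section 6 the conclusions. Auxiliary proofs are in the appendix.

### 1.1. Notation and preliminaries

We write $\rho$ for the spectral radius, $\otimes$ and $\odot$ for the Kronecker and Hadamard products, and $|\cdot|$ for the Euclidean or Frobenius norm. Expectation is $\mathcal E$. For a signal, $\|x\|^2=\sum_{k\ge0}\mathcal E|x(k)|^2$ and $\hat x(z)=\sum_kx(k)z^{-k}$.

The unit circle is $\mathbb T$. The brackets $\langle\cdot\rangle_z$ and $\langle\cdot\rangle_\lambda$ denote normalized integration over $\mathbb T$ in all the variables $z,z_0,z_1,\dots$ and in $\lambda$, respectively. The Taylor coefficient of $\lambda^j$ is denoted by $[\lambda^j]$. Positive constants $c,C$ may change from line to line.

We use two classical results.

*Herglotz's theorem* [9, §11.8]. A stationary matrix covariance sequence has the form $R_\ell=\int_{\mathbb T}s^\ell\,d\Lambda(s)$ for a finite positive semidefinite matrix measure $\Lambda$.

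*Remez's inequality* [10, §5.1], in the following weakened form. Let $P$ be a real polynomial and $0<\epsilon\le1/2$. If a measurable set $E$ occupies at least a fraction $1-\epsilon^2$ of an interval $\mathcal I$, then
$$\max_{\mathcal I}|P|\le e^{3\epsilon\deg P}\sup_E|P|.$$

## 2. Platooning setup

### 2.1. Platoon with data loss

We use the model of [1]. The leader has a deterministic position $y_0$. Follower $i\ge1$, together with its controller and compensation strategy, obeys
$$
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+\theta_i(k)B_iv_i(k),\\
v_i(k)&=C_{v_i}x_i(k)+D_{v_i}y_{i-1}(k),\qquad y_i(k)=C_{y_i}x_i(k).
\end{aligned}\tag{1}
$$
Here $y_i$ is the position and $v_i$ is the channel input, which may be a vector. The tracking error is
$$\zeta_i=y_{i-1}-H_iy_i,\qquad H_i(z)=1+h_i-h_iz^{-1},\tag{2}$$
with time headway $h_i>0$. Initial states are zero, and all signals vanish for $k<0$.

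**Assumption 1.** Each $\theta_i(k)\in\{0,1\}$ has mean $p_i\in(0,1)$. The sequences $(\theta_i(k))_{i\ge1}$, for $k=0,1,\dots$, are independent and identically distributed.

### 2.2. Problem statement

In [1], a platoon of fixed length is called MSS if the mean and covariance of its errors converge when $y_0$ converges to a ramp. We ask for a bound that also holds for all lengths.

**Definition 1.** The platoon is *uniformly MSS* if there is a constant $C$ such that
$$\sum_{i=1}^N\|\zeta_i\|^2\le C\|y_0\|^2\qquad\text{for all $N$ and all }y_0\in\ell^2.\tag{3}$$

Since (1) is linear for each realization of the losses, $y_0$ in (3) can be read as a deviation from a nominal trajectory. Changes of cruise speed are covered in Theorem 3.

## 3. State-space representation

### 3.1. A platoon of fixed length

Stack the signals of $N$ followers in $\mathbf x,\mathbf v,\boldsymbol\zeta$. Let $\xi(k)$ list the variables $\theta_i(k)-p_i$, once for each entry of $v_i$, and set $\mathbf w=\xi\odot\mathbf v$. As in [1], equation (1) becomes
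$$\mathbf x(k+1)=\mathbf A\mathbf x(k)+\mathbf By_0(k)+\mathcal B\mathbf w(k),\quad \mathbf v=\mathbf C_v\mathbf x+\mathbf D_vy_0,\quad y_N=\mathbf C_y\mathbf x.\tag{4}$$
Here $\mathcal B=\operatorname{diag}(B_i)$, and $\mathbf A,\mathbf B$ result from replacing each $\theta_i$ by $p_i$. The matrix $\mathbf A$ is block lower triangular, with diagonal blocks $\alpha_i=A_i+p_iB_iC_{v_i}$. We name the transfer functions by
$$\begin{bmatrix}\boldsymbol\zeta\\ \mathbf v\\ y_N\end{bmatrix}=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\\ T&U\end{bmatrix}\begin{bmatrix}y_0\\ \mathbf w\end{bmatrix}.\tag{5}$$
The functions $M_{12},M_{22},T,U$ are strictly proper. The first entry of $M_{11}$ equals one at infinity, so $M_{11}\not\equiv0$.

The MSS test in the main theorem of [1] is
$$M_{11}(1)=0,\quad M_{21}(1)=0,\quad\rho(\mathbf A)<1,\quad\rho(\mathbf A\otimes\mathbf A+\Delta)<1,\tag{6}$$
where $\Delta=(\mathcal B\otimes\mathcal B)\operatorname{diag}(\operatorname{vec}\mathcal E\{\xi\xi^\top\})(\mathbf C_v\otimes\mathbf C_v)$.

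### 3.2. A repeated group

Divide a long platoon into consecutive groups of $m$ vehicles. Denote the signals of group $g\ge1$ by $\mathbf x_g,\mathbf v_g,\mathbf w_g,\boldsymbol\zeta_g,\xi_g$. From now on, except in Theorem 1, (4)–(6) refer to one group, and $n_v=\dim\mathbf v_g$.

**Assumption 2.** The matrices in (1) and the numbers $h_i,p_i$ are $m$-periodic in $i$. The covariance $\mathcal E\{\xi_g(k)\xi_{g'}(k)^\top\}=R_{g-g'}$ depends only on $g-g'$. The group satisfies (6).

**Assumption 3.** The entries of $U$ are linearly independent over the constants, and so are the entries of $M_{21}$.

Assumption 3 excludes redundant channel inputs and is used only to prove instability.

**Remark 1.** Given Assumption 2, Assumption 3 holds whenever every $v_i$ is scalar. Let $T_i=p_iC_{y_i}(zI-\alpha_i)^{-1}B_iD_{v_i}$. The $i$-th entry of $M_{11}$ is $(1-H_iT_i)T_{i-1}\cdots T_1$, so (6) gives $T_i(1)=1$ and $D_{v_i}\ne0$. The $i$-th entry of $U$ is then a nonzero multiple of $T_m\cdots T_i$. That of $M_{21}$ is a biproper function times $T_{i-1}\cdots T_1$. In both lists the relative degrees are distinct.

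Write the Herglotz measure of $(R_\ell)$ as $d\Lambda=Q\,d\nu$, with $\nu=\operatorname{tr}\Lambda/\operatorname{tr}R_0$. Draw $s$ from $\nu$, choose a column $e$ of $(n_vQ(s))^{1/2}$ uniformly at random, and put $D=\operatorname{diag}(e)$. Denote the average over such pairs $(s,D)$ by $\langle\cdot\rangle_s$. Then $D$ is bounded, and
$$\langle s^\ell DXD^*\rangle_s=R_\ell\odot X,\qquad\langle DD^*\rangle_s=\langle D^*D\rangle_s\ge cI.\tag{7}$$

The effect of $\mathbf w_g$ on its own and later groups is described by
$$V(z,\lambda)=M_{22}+\frac{\lambda M_{21}U}{1-\lambda T},\qquad Z(z,\lambda)=M_{12}+\frac{\lambda M_{11}U}{1-\lambda T}.\tag{8}$$
The zero conditions in (6) will be strengthened to
$$|M_{11}(z)|^2+|M_{21}(z)|^2\le C\,(1-|T(z)|^2)\quad\text{on $\mathbb T$, for some $C$.}\tag{9}$$
Given (6), this holds for instance if $|T|<1$ on $\mathbb T\setminus\{1\}$ and $1-|T|^2$ vanishes to order exactly two at $z=1$.

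**Lemma 1.** *Let Assumptions 1–2 and (9) hold. There is a finite set $\Sigma\subset\mathbb T$ such that, for $|\lambda|\le1$ and $\lambda\notin\Sigma$,*
$$\Big\langle\frac{1-|T|^2}{|1-\lambda T|^2}\Big\rangle_z\le1,\qquad\langle|V|^2+|Z|^2\rangle_z\le C.\tag{10}$$
*For these $\lambda$, the matrix $\mathbf A_\lambda=\mathbf A+\lambda\mathbf B\mathbf C_y$ is stable. With $\mathbf C_\lambda=\mathbf C_v+\lambda\mathbf D_v\mathbf C_y$, the map $\mathcal F_\lambda(X)=\langle VXV^*\rangle_z$ has the matrix*
$$(\bar{\mathbf C}_\lambda\otimes\mathbf C_\lambda)(I-\bar{\mathbf A}_\lambda\otimes\mathbf A_\lambda)^{-1}(\mathcal B\otimes\mathcal B).\tag{11}$$
*On $\mathbb T\setminus\Sigma$, it agrees with a rational function of $\lambda$ that has no poles on $\mathbb T$.*

*Proof.* See Appendix A.1.

We use that rational function to define $\mathcal F_\lambda$ on $\Sigma$. On continuous functions $\Phi:\mathbb T\to\mathbb C^{n_v\times n_v}$, normed by the maximum spectral norm, define
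$$(\mathcal K\Phi)(\lambda)=\int_{\mathbb T}\mathcal F_{\lambda s}\big(\Phi(\lambda s)\big)\odot d\Lambda(s)=\big\langle D\,\mathcal F_{\lambda s}(\Phi(\lambda s))\,D^*\big\rangle_s.\tag{12}$$

## 4. MSS conditions

### 4.1. Platoons of fixed length

**Theorem 1.** *Under Assumption 1, every heterogeneous platoon of $N$ followers satisfies*
$$\rho(\mathbf A\otimes\mathbf A+\Delta)=\max_{i\le N}\rho(\alpha_i\otimes\alpha_i+\delta_i),$$
*where $\delta_i=p_i(1-p_i)(B_iC_{v_i})\otimes(B_iC_{v_i})$. Hence the test (6) does not depend on the correlation between channels.*

*Proof.* The matrix $\mathbf A(k)=\mathbf A+\mathcal B\operatorname{diag}(\xi(k))\mathbf C_v$ is block lower triangular, with diagonal blocks $A_i(k)=A_i+\theta_i(k)B_iC_{v_i}$. We have $\mathbf A\otimes\mathbf A+\Delta=\mathcal E\{\mathbf A(k)\otimes\mathbf A(k)\}$. Ordering the pairs $(i,j)$ lexicographically makes this matrix block triangular, with diagonal blocks $L_{ij}=\mathcal E\{A_i(k)\otimes A_j(k)\}$.

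Let $\Omega_i=A_i(k-1)\cdots A_i(0)$. Independence in time gives $L_{ij}^k=\mathcal E\{\Omega_i\otimes\Omega_j\}$ and $\mathcal E|\Omega_i|^2=\operatorname{vec}(I)^\top L_{ii}^k\operatorname{vec}(I)$. By the Cauchy–Schwarz inequality,
$$|L_{ij}^k|^2\le\mathcal E|\Omega_i|^2\,\mathcal E|\Omega_j|^2\le C|L_{ii}^k|\,|L_{jj}^k|.$$
Thus $\rho(L_{ij})^2\le\rho(L_{ii})\rho(L_{jj})$. Since $L_{ii}=\alpha_i\otimes\alpha_i+\delta_i$, the formula follows. The other conditions in (6) involve the channels only through the $p_i$. ∎

In particular, under Assumptions 1–2 every finite number of groups passes the test of [1].

### 4.2. Platoons of arbitrary length

We first express the error energy as a series. Let $d\in\{0,1,2\}$ be such that $\tilde M_{11}=M_{11}/(1-z^{-1})^d$ and $\tilde M_{21}=M_{21}/(1-z^{-1})^d$ are stable, and put
$$u=(1-z^{-1})^dy_0.$$
Thus $u$ is the leader's position, speed or acceleration. By (6), $d=0$ and $d=1$ are always admissible. The value $d=2$ corresponds to the strategies with zero stationary error in [1].

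Take independent copies $(s_j,D_j)$ of $(s,D)$, and put $t_0=1$ and $t_j=s_1\cdots s_j$. With $\Pi_0=I$, define
$$
\begin{aligned}
\Pi_n(\lambda)&=D_1V(z_1,\lambda t_1)\cdots D_nV(z_n,\lambda t_n),\\
\Psi_n(\lambda)&=Z(z_0,\lambda)\,\Pi_n(\lambda)\,D_{n+1}\frac{\tilde M_{21}(z_{n+1})\hat u(z_{n+1})}{1-\lambda t_{n+1}T(z_{n+1})}.
\end{aligned}\tag{13}
$$

**Lemma 2.** *Under Assumptions 1–2, for $u\in\ell^2$ and $g\ge1$,*
$$\|\boldsymbol\zeta_g\|^2=\big\langle|\tilde M_{11}T^{g-1}\hat u|^2\big\rangle_z+\sum_{n\ge0}\big\langle|[\lambda^{g-1}]\Psi_n|^2\big\rangle_{z,s}.\tag{14}$$

*Proof.* See Appendix A.2.

When (9) holds, put $\mathcal D_j(X)=D_jXD_j^*$ and
$$W_n(\lambda)=\operatorname{tr}\big[(\mathcal D_1\circ\mathcal F_{\lambda t_1}\circ\cdots\circ\mathcal D_n\circ\mathcal F_{\lambda t_n})(I)\big].$$
On the closed unit disc, $W_n(\lambda)=\langle|\Pi_n(\lambda)|^2\rangle_z$, except at finitely many points of $\mathbb T$. Define
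$$\overline W_n=\max_{\mathbb T}W_n,\qquad a_n=\langle W_n\rangle_{\lambda,s},\qquad b_n=\langle\overline W_n\rangle_s.$$

**Lemma 3.** *Let Assumptions 1–2 and (9) hold. Then $W_n(\lambda)\le\overline W_n$ for $|\lambda|\le1$. For each $\eta\in(0,1)$ there are $c,C>0$ and $r\in(0,1)$ such that, for all $n\ge1$,*
$$a_n\le n_v\|\mathcal K^n\|,\qquad\tfrac12\rho(\mathcal K)^n\le b_n\le Cn\,(a_n+\eta^n),\tag{15}$$
$$\langle W_n(r\lambda)\rangle_{\lambda,s}\ge c\,\eta^nb_n.\tag{16}$$

*Proof.* See Appendix A.3.

We can now state the main result.

**Theorem 2.** *Under Assumptions 1–3, the platoon is uniformly MSS if and only if (9) holds and*
$$\rho(\mathcal K)<1.\tag{17}$$
*Sufficiency does not require Assumption 3.*

*Proof.* Take $d=0$. If $|T|<1$ almost everywhere on $\mathbb T$, then for almost all $z_0,\dots,z_{n+1}$ the function $\Psi_n$ is holomorphic near the closed unit disc. Lemma 2 and Parseval's identity then give
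$$\sum_g\|\boldsymbol\zeta_g\|^2=\Big\langle\frac{|M_{11}\hat y_0|^2}{1-|T|^2}\Big\rangle_z+\sum_{n\ge0}\langle|\Psi_n|^2\rangle_{z,\lambda,s}.\tag{18}$$

*Necessity.* Let $y_0$ be the unit impulse. By (3) and (14), $\sum_g\langle|M_{11}|^2|T|^{2g-2}\rangle_z$ is finite. Hence $|T|<1$ almost everywhere, and $|M_{11}|^2/(1-|T|^2)$ is integrable. This function is rational on $\mathbb T$, so it is bounded.

Next we show that
$$\langle|Z(z,\lambda)x|^2\rangle_z\ge c|x|^2\qquad(x\in\mathbb C^{n_v},\ |\lambda|\le1).\tag{19}$$
Fix $z\in\mathbb T$ with $|T(z)|<1$, and put $y=Ux/(1-\lambda T)$. Drive one group at this frequency with $\mathbf w=x$ and front position $\lambda y$. By (5), the last position is $y$ and the error vector is $Zx$.

On $\mathbb T$ we have $|H_i|^2=1+h_i(1+h_i)|z-1|^2\ge1$. Applying (2) successively to the $m$ vehicles gives $|H_m||y|\le|y|+\sqrt m\,|Zx|$. Since $|y|\ge|Ux|/2$, it follows that
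$$|Zx|\ge\frac{(|H_m|-1)\,|Ux|}{2\sqrt m}.$$
The average of the square of the right side is a positive definite form in $x$, by Assumption 3. This proves (19).

By (7) and (19), the term $n=0$ in (18) is at least $c\langle|M_{21}|^2/(1-|T|^2)\rangle_z$. This rational function is therefore also bounded, which proves (9).

For any admissible $d$ and any nonzero finitely supported $u$, Assumption 3 makes $\langle\tilde M_{21}\tilde M_{21}^*|\hat u|^2\rangle_z$ positive definite. Apply (19) to (13) and bound the last denominator in modulus by two. Then average over $z_{n+1}$ and $D_{n+1}$. With $c$ depending on $u$ but not on $n$ or $\lambda$, we get
$$\langle|\Psi_n(\lambda)|^2\rangle_{z,s}\ge c\,\langle W_n(\lambda)\rangle_s\tag{20}$$
for $|\lambda|<1$ and for almost every $\lambda\in\mathbb T$.

Thus (18) implies $\sum_na_n<\infty$. If $\rho(\mathcal K)\ge1$, then (15) gives $a_n\ge c/n-2^{-n}$, and the sum diverges. Hence (17) holds.

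*Sufficiency.* By (15) and (17), $b_n$ decays exponentially. Average $|\Psi_n|^2$ first over $z_0,\dots,z_n$, using (10), and then over the remaining variables. This gives
$$\langle|\Psi_n|^2\rangle_{z,\lambda,s}\le C\Big\langle\overline W_n\frac{|M_{21}\hat y_0|^2}{|1-\lambda t_{n+1}T|^2}\Big\rangle_{z,\lambda,s}=Cb_n\Big\langle\frac{|M_{21}\hat y_0|^2}{1-|T|^2}\Big\rangle_z.$$
Now (9) and (18) yield (3). ∎

The next theorem shows that the same threshold governs the individual errors during a maneuver of the leader.

**Theorem 3.** *Let Assumptions 1–2 hold and let $d$ be admissible.*

1. *If (9) and (17) hold, there is a constant $C$ such that, for every $u\in\ell^2$,*
$$\sup_g\|\boldsymbol\zeta_g\|\le C\|u\|,\qquad\lim_{k\to\infty}\ \sup_g\ \mathcal E|\boldsymbol\zeta_g(k)|^2=0.$$
2. *Suppose that $\max_{\mathbb T}|T|>1$, or that Assumption 3 and (9) hold and $\rho(\mathcal K)>1$. Then, for every nonzero finitely supported $u$,*
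$$\limsup_{g\to\infty}\Big(\sup_k\mathcal E|\boldsymbol\zeta_g(k)|^2\Big)^{1/g}>1.$$

*Proof.* See Appendix A.4.

For $d=2$ and a square-summable acceleration, the first statement makes the convergence to zero found in [1] uniform over the whole string. For strategies with a single zero at $z=1$, take $d=1$. Causality gives
$$\sum_{k<K}\mathcal E|\boldsymbol\zeta_g(k)|^2\le C^2\sum_{k<K}u(k)^2.$$
Dividing by $K$ shows that the stationary second moments at cruise speed $m_0$ are at most $C^2m_0^2$, for every group.

### 4.3. Correlation of finite range

Let $\widehat F_\ell$ be the Fourier coefficients of the matrix (11) on $\mathbb T$.

**Corollary 1.** *Let Assumptions 1–2 and (9) hold, and suppose $R_\ell=0$ for $|\ell|>L$. Then $\rho(\mathcal K)$ is the spectral radius of the finite block matrix*
$$\big[\operatorname{diag}(\operatorname{vec}R_\ell)\,\widehat F_{\ell-\ell'}\big]_{|\ell|,|\ell'|\le L}.$$

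*Proof.* By (12), the $\ell$-th Fourier coefficient of $\mathcal K\Phi$ is the Hadamard product of $R_\ell$ with the $\ell$-th coefficient of $\mathcal F_\lambda(\Phi(\lambda))$. So $\mathcal K$ maps into the trigonometric polynomials of degree at most $L$. The displayed matrix represents its restriction to that space, which has the same nonzero spectrum. ∎

### 4.4. Homogeneous platoons with scalar channel inputs

Let $m=n_v=1$ and $p_i=p$, and let $\gamma_\ell=R_\ell/R_0$ be the correlation coefficients. Put $S=M_{21}/D_v$. Since $T=pUD_v$ and $S=1+pM_{22}$, equation (8) gives $1+pV=S/(1-\lambda T)$. As $V$ is strictly proper, under (9) we obtain
$$f(\lambda):=R_0\,\mathcal F_\lambda(1)=\frac{1-p}{p}\big(\Gamma(\lambda)-1\big),\qquad\Gamma(\lambda)=\Big\langle\Big|\frac{S}{1-\lambda T}\Big|^2\Big\rangle_z.$$
Both functions are extended continuously along $\mathbb T$.

**Corollary 2.** *Let Assumptions 1–2 and (9) hold, with $m=n_v=1$.*

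1. *$\rho(\mathcal K)$ is nondecreasing in the coefficients $\gamma_\ell$.*
2. *If $\gamma_\ell=\gamma\in[0,1)$ for all $\ell\ne0$, the platoon is uniformly MSS if and only if*
$$\gamma\max_{\mathbb T}f<1\quad\text{and}\quad(1-\gamma)\Big\langle\frac f{1-\gamma f}\Big\rangle_\lambda<1.$$
3. *The bound (3) holds for every joint law with arrival rate $p$ allowed by Assumption 1, stationary or not, if and only if $(1-p)\max_{\mathbb T}\Gamma<1$.*

*Proof.* See Appendix A.5.

## 5. Numerical example

Consider identical vehicles with $h=2$, plant $1/(z-1)$ and controller $z/(2p(z-1))$. The controller input is set to zero when a packet is lost. Then $v_i=\zeta_i$ and
$$y_i(k+1)=2y_i(k)-y_i(k-1)+\frac{\theta_i(k)}{2p}\zeta_i(k).$$
For every $p$,
$$T=\frac1{2z-1},\qquad M_{11}=M_{21}=S=\frac{2(z-1)^2}{z(2z-1)}.$$
On $\mathbb T$ we have $|S|^2=2|z-1|^2(1-|T|^2)$, so (9) holds. Put $\kappa=(1-p)/p$.

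*Fixed length.* The nonzero eigenvalues of $\alpha\otimes\alpha+\delta$ solve $4\mu^2-(1+9\kappa)\mu+2\kappa=0$. By Theorem 1, the test (6) holds exactly when $1-p<3/10$, whatever the length and the correlation.

*Arbitrary length.* With $\beta=(1+\lambda)/2$, we have $S/(1-\lambda T)=(1-z^{-1})^2/(1-\beta z^{-1})$. Summing the squared impulse response gives, on $\mathbb T$,
$$\Gamma=1+|2-\beta|^2+\frac{|1-\beta|^4}{1-|\beta|^2}=2+|1-\lambda|^2,\qquad f=\kappa(3-\lambda-\bar\lambda).$$

Suppose that at each instant, with probability $\gamma$, all links copy one Bernoulli variable, and that otherwise they are independent. Then $\gamma_\ell=\gamma$ for $\ell\neq0$. When $5\gamma\kappa<1$,
$$\langle(1-\gamma f)^{-1}\rangle_\lambda=[(1-\gamma\kappa)(1-5\gamma\kappa)]^{-1/2}.$$
Since $\mathcal K$ is proportional to $\kappa$, Corollary 2 gives
$$\rho(\mathcal K)=\kappa\,\frac{3+\sqrt{4+5(1-\gamma)^2}}{2-\gamma}.$$
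The formula also holds for $\gamma=1$, where $\mathcal K$ is multiplication by $f$. The critical loss probabilities $1-p$ are as follows.

| Correlation $\gamma$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Test (6), any fixed length | 0.300 | 0.300 | 0.300 | 0.300 | 0.300 |
| Uniform MSS | 0.250 | 0.238 | 0.221 | 0.198 | 0.167 |

At a loss rate of 20%, the platoon is uniformly MSS exactly when $\gamma<8/11$. For $\gamma>8/11$, any acceleration of finite duration produces the exponential growth of Theorem 3. The mean trajectories and the test (6) are identical in the two regimes.

## 6. Conclusions and future work

Spatial correlation of the losses does not affect the fixed-length MSS test, but it can decide whether stability is uniform in the length. For repeated heterogeneous groups satisfying Assumptions 1–3, uniform MSS is equivalent to (9) and (17).

The characterization does not cover aperiodic arrangements of vehicles or losses correlated in time. Two boundary cases also remain partly open: $\rho(\mathcal K)=1$, and failure of (9) with $\max_{\mathbb T}|T|=1$. Theorem 2 shows that (3) fails in both, but we have not determined whether the peak errors stay bounded.

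## Appendix

### A.1. Proof of Lemma 1

Since $M_{11}\not\equiv0$, (9) gives $|T|\le1$ on $\mathbb T$, with equality at finitely many points. Let $\Sigma$ be the set of values of $1/T$ at those points.

Take $|\lambda|\le1$ with $\lambda\notin\Sigma$. The maximum principle and $T(\infty)=0$ show that $1-\lambda T$ has no zero in $|z|\ge1$. Since
$$\det(zI-\mathbf A_\lambda)=\det(zI-\mathbf A)\,(1-\lambda T(z)),$$
the matrix $\mathbf A_\lambda$ is stable. Moreover, on $\mathbb T$,
$$\frac{1-|T|^2}{|1-\lambda T|^2}\le\operatorname{Re}\frac{1+\lambda T}{1-\lambda T}.$$
The average of the right side equals its value at infinity, which is one. Together with (8) and (9), this proves (10).

Closing (4) with $y_0=\lambda\mathbf C_y\mathbf x$ shows that $V=\mathbf C_\lambda(zI-\mathbf A_\lambda)^{-1}\mathcal B$. Parseval's identity then gives (11). On $\mathbb T$ we have $\bar\lambda=1/\lambda$, so (11) is rational there. It is bounded by (10), so it has no poles on $\mathbb T$. ∎

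### A.2. Proof of Lemma 2

Eliminating the positions from (5) gives
$$\mathbf v_g=M_{21}T^{g-1}y_0+M_{22}\mathbf w_g+\sum_{g'<g}M_{21}T^{g-g'-1}U\mathbf w_{g'}.$$
The same formula holds for $\boldsymbol\zeta_g$, with $M_{11},M_{12}$ in place of $M_{21},M_{22}$.

Stack a finite number of groups. The maps from $\mathbf w$ to $\mathbf v$ and $\boldsymbol\zeta$ are the block lower triangular Toeplitz matrices $\mathbf V(z),\mathbf Z(z)$ formed from the Taylor coefficients of (8). They are stable and strictly proper. Denote their impulse responses by $\mathbf V_k,\mathbf Z_k$.

Let $\mu(k)=\mathcal E\mathbf v(k)$, $X(k)=\mathcal E\{\mathbf v(k)\mathbf v(k)^\top\}$ and $\mathcal R(X)=\mathcal E\{\xi\xi^\top\}\odot X$. The vector $\xi(k)$ is centered and independent of $\mathbf v(k)$ and of the past. Hence $\mathbf w$ is centered and uncorrelated in time, with covariance $\mathcal R(X(k))$. As in [7], it follows that
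$$X(k)=\mu(k)\mu(k)^\top+\sum_{l<k}\mathbf V_{k-l}\mathcal R(X(l))\mathbf V_{k-l}^\top,$$
$$\operatorname{Cov}\boldsymbol\zeta(k)=\sum_{l<k}\mathbf Z_{k-l}\mathcal R(X(l))\mathbf Z_{k-l}^\top.$$

Substitute the first equation repeatedly into the second, a process that terminates for each $k$, and sum over $k$. All terms are positive semidefinite, so the sums can be rearranged. Parseval's identity gives
$$\sum_k\operatorname{Cov}\boldsymbol\zeta(k)=\sum_{n\ge0}\mathcal Z\mathcal R(\mathcal V\mathcal R)^n(X_0),\tag{A.1}$$
where $\mathcal V(X)=\langle\mathbf VX\mathbf V^*\rangle_z$, $\mathcal Z(X)=\langle\mathbf ZX\mathbf Z^*\rangle_z$ and $X_0=\langle\hat\mu\hat\mu^*\rangle_z$. Spatial stationarity has not been used so far.

By (7), $\mathcal R(X)=\langle\mathbf DX\mathbf D^*\rangle_s$ with $\mathbf D=\operatorname{diag}(D,sD,s^2D,\dots)$. Identify a stacked vector with the truncated series $x(\lambda)=\sum_gx_g\lambda^{g-1}$. Then $\mathbf D$ maps $x(\lambda)$ to $Dx(\lambda s)$, while $\mathbf V$ and $\mathbf Z$ multiply by $V$ and $Z$. The vector $\hat\mu$ corresponds to $\tilde M_{21}\hat u/(1-\lambda T)$.

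Taking the trace of the $g$-th diagonal block of (A.1) and adding the energy of the mean gives (14). ∎

### A.3. Proof of Lemma 3

For almost all $z_1,\dots,z_n$, the function $\Pi_n$ is holomorphic near the closed unit disc. Inside any centered circle of radius at most one, $|\Pi_n|^2$ is therefore bounded by its Poisson integral. Averaging over $z$ gives the same property for $W_n$. In particular, $W_n\le\overline W_n$.

*Proof of (15).* By (12), $\operatorname{tr}(\mathcal K^nI)(\lambda)=\langle W_n(\lambda)\rangle_s$, so $a_n\le n_v\|\mathcal K^n\|$. The operator $\mathcal K$ preserves the semidefinite order. Splitting a function into Hermitian and skew-Hermitian parts gives
$$\rho(\mathcal K)^n\le\|\mathcal K^n\|\le2\|\mathcal K^nI\|\le2b_n.$$

The remaining bound is an inequality of Nikolskii type. By Lemma 1, the restriction of $W_n$ to $\mathbb T$ extends holomorphically to a fixed annulus $e^{-\vartheta}\le|\lambda|\le e^{\vartheta}$. There it is bounded by $C_1^n$, uniformly in the pairs $(s_j,D_j)$. Its $\ell$-th Fourier coefficient therefore has modulus at most $C_1^ne^{-\vartheta|\ell|}$. Since $W_n\ge0$, that modulus is also at most $\langle W_n\rangle_\lambda$. For any integer $L\geq1$, we obtain
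$$\overline W_n\le(2Ln+1)\langle W_n\rangle_\lambda+C\,(C_1e^{-\vartheta L})^n.$$
Choose $L$ with $C_1e^{-\vartheta L}\le\eta$ and average over $s$.

*Proof of (16).* Fix the pairs $(s_j,D_j)$ and $\epsilon\in(0,1/2]$. In the next three steps, the constants $C$ do not depend on them or on $n$.

*Step 1: moving along the circle.* By Lemma 1, there is a strictly positive trigonometric polynomial $q_0$ such that $q_0(\lambda)\mathcal F_\lambda$ is a trigonometric polynomial. Let both have degree at most $\ell_0$. Let $\lambda_0\in\mathbb T$ maximize $W_n$, and put $\lambda(x)=\lambda_0(1+\mathrm ix)/(1-\mathrm ix)$, where $\mathrm i^2=-1$. Then
$$W_n(\lambda(x))\prod_{j=1}^n\big[(1+x^2)^{\ell_0}q_0(\lambda(x)t_j)\big]$$
is a real polynomial of degree at most $2\ell_0n$. The logarithm of the product over $j$ is $Cn$-Lipschitz on $[0,1]$. Remez's inequality gives
$$\overline W_n\le e^{C\epsilon n}\sup_{x\in E}W_n(\lambda(x))\tag{A.2}$$
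for every measurable $E\subset[0,\epsilon]$ whose complement in that interval has length at most $\epsilon^3$.

*Step 2: moving inward.* Put $q(\lambda)=\det(I-\bar{\mathbf A}_\lambda\otimes\mathbf A_\lambda)$. This is a polynomial in $\lambda,\bar\lambda$, and it is positive on the closed disc outside $\Sigma$. Take $\lambda\in\mathbb T$ with no $\lambda t_j$ in $\Sigma$. By (11), $W_n(x\lambda)\prod_jq(x\lambda t_j)$ is a real polynomial in $x\in[0,1]$ of degree at most $Cn$.

For $\beta\in(0,1)$ and $x\in[1-\beta,1]$, we have
$$\log\frac{q(x\lambda t_j)}{q(\lambda t_j)}\le\chi_\beta(\lambda t_j),\qquad\chi_\beta:=\log(1+C\beta/q).$$
Apply Remez's inequality to $[1-\beta,r_0]\subset[1-\beta,1]$, with $r_0=1-\beta\epsilon^2$. This gives
$$W_n(\lambda)\le\exp\Big(C\epsilon n+\sum_{j=1}^n\chi_\beta(\lambda t_j)\Big)\max_{|\lambda'|\le r_0}W_n(\lambda').\tag{A.3}$$

*Step 3: choosing the point.* On $\mathbb T$, the function $q$ is a nonzero trigonometric polynomial, so $\log q$ is integrable. Dominated convergence gives $\langle\chi_\beta\rangle_\lambda\to0$ as $\beta\to0$.

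By Markov's inequality, the sum in (A.3) exceeds $\epsilon n$ on a set of normalized measure at most $\langle\chi_\beta\rangle_\lambda/\epsilon$. The corresponding values of $x\in[0,\epsilon]$ in Step 1 have total length at most $2\pi\langle\chi_\beta\rangle_\lambda/\epsilon$. Choose $\beta$, depending only on $\epsilon$, so that this is at most $\epsilon^3$. Then (A.2) and (A.3) give
$$\overline W_n\le e^{C\epsilon n}\max_{|\lambda'|\le r_0}W_n(\lambda').$$

Finally, take $\epsilon$ with $e^{C\epsilon}\le1/\eta$, and any $r\in(r_0,1)$. By the Poisson bound, the last maximum is at most $\frac{r+r_0}{r-r_0}\langle W_n(r\lambda)\rangle_\lambda$. Averaging over $s$ proves (16). ∎

### A.4. Proof of Theorem 3

*First statement.* By (15), $b_n\le C\eta^n$ for some $\eta<1$. The first term of (14) is at most $C\|u\|^2$. For the energy bound, it suffices to prove that
$$\big\langle|[\lambda^{g-1}]\Psi_n|^2\big\rangle_{z,s}\le C(n+2)^2\eta^n\|u\|^2\tag{A.4}$$
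uniformly in $g$. For $g=1$, this follows by setting $\lambda=0$ in (13). For $g\ge2$, take $r^2=1-1/g$. Cauchy's formula for the derivative $\Psi_n'$ gives
$$|[\lambda^{g-1}]\Psi_n|\le\frac{r^{2-g}}{g-1}\langle|\Psi_n'(r\lambda)|\rangle_\lambda\le4(1-r^2)\langle|\Psi_n'(r\lambda)|\rangle_\lambda.\tag{A.5}$$

For $|\tau|,|\sigma|\le1$ and $\lambda\in\mathbb T$, we have $|1-r^2\bar\sigma\tau|\le|1-r\lambda\sigma|+|1-r\lambda\tau|$. Also, $\langle|1-r\lambda\tau|^{-2}\rangle_\lambda\le(1-r^2)^{-1}$. These bounds and the Cauchy–Schwarz inequality give
$$(1-r^2)\Big\langle\frac1{|1-r\lambda\tau|^2\,|1-r\lambda\sigma|}\Big\rangle_\lambda\le\frac2{|1-r^2\bar\sigma\tau|}.\tag{A.6}$$

Put $\tau_j=t_jT(z_j)$. By the product rule, $\Psi_n'=\sum_{j=0}^{n+1}\Psi_{n,j}$, where the factor containing $z_j$ is differentiated in $\Psi_{n,j}$. Set $I_j=(1-r^2)\langle|\Psi_{n,j}(r\lambda)|\rangle_\lambda$.

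Let $j\le n$. By (8) and (9), the differentiated factor has norm at most
$$C\frac{(1-|\tau_j|^2)^{1/2}}{|1-r\lambda\tau_j|^2}.$$
The last factor of (13) has norm at most $C|\hat u(z_{n+1})|/|1-r\lambda\tau_{n+1}|$.

Consider the two blocks of factors before and after the differentiated one, omitting the last factor. By (10) and Lemma 3, the product of their squared norms has $z$-average at most $CY_j$, uniformly in $\lambda$. Here $Y_0=\overline W_n$ and $Y_j=\overline W_{j-1}\overline W^{\,\circ}_{n-j}$ for $j\ge1$, where $\overline W^{\,\circ}_{n-j}$ is built from the pairs numbered $j+1,\dots,n$. Independence gives $\langle Y_j\rangle_s\le C\eta^n$.

Fix $z_j$, $z_{n+1}$ and all the pairs $(s_l,D_l)$. By Minkowski's integral inequality and (A.6), the average of $I_j^2$ over the other $z$-variables is at most
$$CY_j\,|\hat u(z_{n+1})|^2\,\frac{1-|T(z_j)|^2}{|1-r^2\bar\tau_{n+1}t_jT(z_j)|^2}.$$
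By (10), the fraction has $z_j$-average at most one. Hence $\langle I_j^2\rangle_{z,s}\le C\eta^n\|u\|^2$.

For $j=n+1$, the differentiated factor has norm at most $C|\hat u|/|1-r\lambda\tau_{n+1}|^2$. Minkowski's inequality directly gives $\langle I_{n+1}^2\rangle_{z,s}\le Cb_n\|u\|^2$. Summing the $n+2$ terms in (A.5) proves (A.4).

The linear maps $u\mapsto\boldsymbol\zeta_g$ are thus uniformly bounded. By Theorem 2, $\|\boldsymbol\zeta_g\|\to0$ as $g\to\infty$ for $u\in(1-z^{-1})^d\ell^2$. This subspace is dense, because the adjoint difference operator is injective on $\ell^2$. Hence $\|\boldsymbol\zeta_g\|\to0$ for every $u\in\ell^2$. For each fixed $g$, finite energy gives $\mathcal E|\boldsymbol\zeta_g(k)|^2\to0$ as $k\to\infty$. These two limits imply the uniform convergence.

*Second statement.* Constants may now depend on $u$. We first show that
$$\limsup_g\|\boldsymbol\zeta_g\|^{1/g}>1.\tag{A.7}$$
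If $\max_{\mathbb T}|T|>1$, this follows from the first term of (14). Otherwise, choose $\eta<1$ with $\eta\rho(\mathcal K)>1$, and take $r$ from Lemma 3. By (14), (20), (16) and (15),
$$\sum_gr^{2g-2}\|\boldsymbol\zeta_g\|^2\ge c\sum_{n\ge1}\langle W_n(r\lambda)\rangle_{\lambda,s}\ge c\sum_{n\ge1}(\eta\rho(\mathcal K))^n=\infty.$$
This proves (A.7).

It remains to pass from energies to peaks. Choose $\omega_0<\omega<1$ with $\omega_0>\rho(\mathbf A)$ and $\omega_0^2>\rho(\mathbf A\otimes\mathbf A+\Delta)$. Since $u$ has finite support, Cauchy's estimate on $|z|=\omega$ bounds the means of $\mathbf v_g(k)$ and $\boldsymbol\zeta_g(k)$ by $C^g\omega^k$.

Let $\tilde{\mathbf x}_g=\mathbf x_g-\mathcal E\mathbf x_g$, $\tilde{\mathbf x}_0=0$ and $\Xi=\operatorname{diag}(\xi_g(k))$. Then
$$\tilde{\mathbf x}_g(k+1)=(\mathbf A+\mathcal B\Xi\mathbf C_v)\tilde{\mathbf x}_g(k)+(\mathbf B+\mathcal B\Xi\mathbf D_v)\mathbf C_y\tilde{\mathbf x}_{g-1}(k)+\mathcal B\Xi\,\mathcal E\mathbf v_g(k).$$
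The transition matrix from time $l+1$ to time $k$ is independent of the forcing at time $l$, and its root mean square norm is at most $C\omega_0^{k-l}$. Therefore $e_g(k)=(\mathcal E|\tilde{\mathbf x}_g(k)|^2)^{1/2}$ satisfies
$$e_g(k)\le C\sum_{l<k}\omega_0^{k-l}\big(e_{g-1}(l)+C^g\omega^l\big).$$

Induction on $g$ gives $e_g(k)\le C_2^g\omega^k$. By (2), $\mathcal E|\boldsymbol\zeta_g(k)|^2\le C_3^g\omega^{2k}$. Splitting the sum over $k$ at a sufficiently large multiple of $g$ yields
$$\|\boldsymbol\zeta_g\|^2\le Cg\sup_k\mathcal E|\boldsymbol\zeta_g(k)|^2+C.$$
Together with (A.7), this proves the claim. ∎

### A.5. Proof of Corollary 2

Here $\mathcal K=Pf$, where $f$ acts by multiplication and $(P\Phi)(\lambda)=\langle\Phi(\lambda s)\rangle_s$. The operator $P$ multiplies the $\ell$-th Fourier coefficient by the real number $\gamma_\ell$. Thus $J=\sqrt f\,P\sqrt f$ is self-adjoint on $L^2(\mathbb T)$.

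We have $a_n=(\sqrt f,J^{n-1}\sqrt f)\le C\|J\|^{n-1}$. Since $\eta$ is arbitrary in (15), this gives $\rho(\mathcal K)\le\|J\|$. Conversely, $(\mathcal K^n\Phi)(\lambda)=\langle W_n(\lambda)\Phi(\lambda t_n)\rangle_s$, so $\mathcal K^n$ has norm at most $b_n$ on $L^2$. From $J^{n+1}=\sqrt f\,\mathcal K^nP\sqrt f$ we get $\|J\|^{n+1}\le Cb_n$, and (15) gives $\|J\|\le\rho(\mathcal K)$.

Since $|(\varphi,J\varphi)|\le(|\varphi|,J|\varphi|)$, it follows that
$$\rho(\mathcal K)=\sup_{\|\varphi\|_{L^2}=1}(\varphi,J\varphi)=\sup_{\|\varphi\|_{L^2}=1}\sum_\ell\gamma_\ell\,\big|\langle\lambda^{-\ell}\sqrt f\,\varphi\rangle_\lambda\big|^2.$$
This proves the first statement.

In the second statement, $J\varphi=\gamma f\varphi+(1-\gamma)\sqrt f\,\langle\sqrt f\varphi\rangle_\lambda$. By the Schur complement criterion, $I-J$ is uniformly positive exactly when the two stated inequalities hold. Theorem 2 and Remark 1 complete this case.

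In the third statement, the condition is equivalent to $\max f<1$. It is necessary because a single shared channel gives $J=f$.

For sufficiency we use (A.1), which holds for any joint law. For $X\ge0$, we have $\mathcal R(X)\ge0$ and $\operatorname{tr}\mathcal R(X)=p(1-p)\operatorname{tr}X$. For a stacked vector $x$, Parseval's identity gives
$$p(1-p)\langle|\mathbf Vx|^2\rangle_z\le\langle f(\lambda)|x(\lambda)|^2\rangle_\lambda\le(\max f)\,|x|^2.$$
Hence $\operatorname{tr}\mathcal V\mathcal R(X)\le(\max f)\operatorname{tr}X$. In the same way, (10) gives $\operatorname{tr}\mathcal Z(X)\le C\operatorname{tr}X$. By (9), both $\operatorname{tr}X_0$ and the total energy of the mean errors are at most $C\|y_0\|^2$. Summing the geometric series in (A.1) proves (3). ∎
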